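\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\BR}{\mathrm{BayesRegret}}
\newcommand{\KL}{\mathrm{KL}}

\title{Corridor Thompson Sampling: Bayesian Regret of Navigation\\ in Road Networks of Polynomial Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vehicle that learns the energy consumption of road segments while driving faces a combinatorial semi-bandit problem. For routes of at most $m$ edges in a network with edge set $\cE$, the standard bound on the Bayesian regret of $T$ trips is $\tilde{\mathcal O}(\sqrt{m|\cE|T})$. We show that the geometry of the network allows polynomially less. Suppose that $\mathcal O(r^D)$ edges lie within $r$ hops of any vertex, where $D>3/2$. Suppose also that the prior is strongly log-concave (with independent Gaussian noise) or has independent bounded coordinates (with independent sub-Gaussian noise). We run Thompson Sampling in a randomly placed corridor that narrows over time, and prove the regret bound
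\[
\tilde{\mathcal O}\Big(m\min\big\{T^{\frac{2D-2}{2D-1}},\ m^{\frac{2D-3}{4}}\sqrt T\big\}\Big),
\]
together with an extension to fleets. On a two-dimensional street grid this is $\tilde{\mathcal O}(\min\{mT^{2/3},m^{5/4}\sqrt T\})$. For every integer $D\ge2$, the bound is optimal up to logarithmic factors in the worst case over lattice subgraphs and independent Gaussian priors. In the same worst case, ordinary Thompson Sampling is polynomially suboptimal. So is its behavior on the $n\times n$ directed grid with an i.i.d.\ standard Gaussian prior, where it is asymptotically no better than a fixed route during its first $n^{1/7-\epsilon}$ trips. Finally, the improvement is impossible for arbitrary dependent priors.
\end{abstract}

\section{Introduction}

The range of an electric vehicle depends on its route, and the energy needed on each road segment is only partly known in advance. {\AA}kerblom, Chen and Haghir Chehreghani \cite{akerblom} treat this as an online learning problem. A physical model gives each segment a Gaussian prior, and Thompson Sampling (TS) selects the routes. For $K$ vehicles and $T$ time steps, they bound the Bayesian regret by $\tilde{\mathcal O}(|\cE|K+|\cE|\sqrt{KT})$, and they discuss how far this is from optimal. They also plot the explored roads on city maps, to check that exploration stays near reasonable routes.

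Such bounds charge the learner for the whole map. On a street grid, $\Theta(m^2)$ edges may be relevant to a trip of $m$ edges. The best known bound for one vehicle, $\tilde{\mathcal O}(\sqrt{m|\cE|T})$, then improves on the trivial $mT$ only after about $m$ trips. This raises three questions. How much of a map does a vehicle need to explore? What is the optimal regret when the graph has the geometry of a road network? Does TS achieve it?

In this paper, we answer these questions in the worst case over networks of a given integer growth dimension. The optimal regret per edge of the trip is bounded by a sublinear function of $T$ that does not depend on the size of the map. It is attained by a small modification of TS, but not by TS itself.

The reason is that the coarse course of a long route matters much less than its local turns. Confining a vehicle to a corridor of radius $\ell$ around a sampled route loses only about $m/\sqrt\ell$ per trip. In two dimensions, such a corridor has about $m\ell$ edges to learn. Balancing $Tm/\sqrt\ell$ against $m\ell$ suggests the rate $mT^{2/3}$. A fixed corridor does not give this bound by the usual analysis, so we narrow the corridor as the posterior concentrates.

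\subsection{Related Work}

For general combinatorial semi-bandits, the worst-case regret is $\tilde\Theta(\sqrt{m|\cE|T})$ \cite{audibert,kveton}. TS attains this order in Bayesian regret, for independent coordinates \cite{russo16} and for arbitrary priors on bounded losses \cite{bubeck}. Linear models \cite{wen} and Gaussian process models \cite{sandberg} reduce the dependence on $|\cE|$ by sharing information between edges. The latter work continues the navigation study of \cite{akerblom}. With independent priors there is nothing to share, and its bound is again $\tilde{\mathcal O}(\sqrt{m|\cE|T})$. Our improvement needs no correlation. Additive costs of batching have recently been obtained for Gaussian process bandits in \cite{takeno}.

TS is known to fail in high dimension in the frequentist sense \cite{zhang} and under a misspecified prior \cite{hamidi}. In our lower bounds the prior is correct. The directed square grid that we study is the graph of the shortest path example in the tutorial \cite{tutorial}, which uses log-Gaussian rather than Gaussian weights.

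The idea of not learning the optimal arm comes from bandits with many arms \cite{berry,bayati} and from satisficing TS \cite{satisficing}. Those guarantees depend on how common good arms are under the prior, or on a rate-distortion function. We derive our guarantee from the growth of the graph, uniformly over a class of priors. The closest use of geometry that we know is \cite{karntikoon}. There, a few noiseless probes suffice to approximate distances in randomly perturbed graphs of bounded continuous doubling dimension. That work does not consider regret.

Several of our tools are borrowed. Counting coarse skeletons of paths and applying concentration is a method of first-passage percolation \cite{alexander}. Our commitment lemma combines the transport inequalities of \cite{talagrand,marton} with an entropy bound on selection bias in the style of \cite{russozou}. The lower bound for dependent priors uses moment matching \cite{lepski,cai}. The analysis of the square grid uses an inequality for decision trees in the style of \cite{odonnell}, the revealment argument of \cite{schramm}, and averaging over translations as in \cite{bks}.

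\subsection{Our Contributions}

Our main result is an upper bound for Corridor Thompson Sampling on every network of polynomial growth, for strongly log-concave priors and for bounded product priors (Theorem \ref{thm:upper}). For integer dimensions $D\ge2$ and Gaussian priors, we match it up to logarithmic factors, for all horizons and fleet sizes and all sufficiently long trips (Theorem \ref{thm:lower}).

We then prove two separations on the same family of networks. Ordinary TS does not attain the optimal rate (Theorem \ref{thm:ts}). No algorithm attains it for arbitrary priors, so it has no frequentist counterpart (Theorem \ref{thm:dependent}). Table \ref{tbl:rates} shows the two-dimensional case. The gap is $m^{1/3}$ at $T=m$, and it remains $m^{1/4}$ for all $T\ge m^{3/2}$, up to logarithmic factors.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Priors & Algorithm & Worst-case Bayesian regret\\
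\midrule
Independent Gaussian & Best possible, and Corridor TS & $\tilde\Theta(\min\{mT^{2/3},\,m^{5/4}\sqrt T\})$\\
Independent Gaussian & Ordinary TS & $\tilde\Theta(\min\{mT,\,m^{3/2}\sqrt T\})$\\
Arbitrary on $[-1,1]^{\cE}$ & Best possible & $\tilde\Omega(\min\{mT,\,m^{3/2}\sqrt T\})$\\
\bottomrule
\end{tabular}
\caption{One vehicle on subgraphs of the two-dimensional grid, with independent unit Gaussian noise. Gaussian priors have variances at most one.}
\label{tbl:rates}
\end{table}

Finally, we show that the failure of TS needs no special network. On the full $n\times n$ directed grid with an i.i.d.\ standard Gaussian prior, TS has linear regret for polynomially many trips (Theorem \ref{thm:grid}).

\section{Road Network and Energy Model}

In this section, we describe the network and the learning protocol, and then the two classes of priors.

\subsection{Setup}

The network is a finite directed graph $\mathcal G(\mathcal V,\cE)$ with a source $u_0$ and a target. A \emph{route} is a simple path from the source to the target with at most $m$ edges. We assume that a route exists, and identify routes with their edge sets. Let $\cB(u,r)$ be the set of edges that lie on a directed walk of at most $r$ edges starting at $u$.

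\begin{assumption}[Polynomial growth]\label{asm:growth}
There are $\gamma\ge1$ and $D>3/2$ such that $|\cB(u,r)|\le\gamma r^D$ for all vertices $u$ and integers $r\ge1$.
\end{assumption}

Every subgraph of the square grid satisfies this with $D=2$, with any mix of one-way and two-way streets.

Each edge has an unknown parameter $\theta^*_e$, and $\bm\theta^*$ is drawn from a known prior. The mean reward of a route, i.e., its negated energy consumption, is $f_{\bm\theta^*}(\bm a)$, where
\[
f_{\bm\theta}(\bm a):=\sum_{e\in\bm a}h_e(\theta_e)
\]
and each $h_e$ is a known $1$-Lipschitz function. The identity gives the linear model. The function $h_e(x)=-\E\max\{0,-x+\sigma_eZ\}$, with $Z$ standard Gaussian, gives the rectified Gaussian model of \cite{akerblom}.

At each time step $t=1,\dots,T$, each of $K$ vehicles drives a route and makes one observation of each edge on it. The observations are shared at the end of the step. There are $N:=KT$ trips in total. With $\bm a^*$ the optimal route and $\bm a_{t,k}$ the route of vehicle $k$ at step $t$,
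\[
\BR(T):=\E\sum_{t=1}^T\sum_{k=1}^K\big(f_{\bm\theta^*}(\bm a^*)-f_{\bm\theta^*}(\bm a_{t,k})\big).
\]

For an edge set $\cC$ containing a route, let $\bm a_\cC(\bm\theta)$ maximize $f_{\bm\theta}$ over the routes in $\cC$, with ties broken by a fixed rule. A \emph{Thompson route in $\cC$} is $\bm a_\cC(\tilde{\bm\theta})$ for a fresh posterior sample $\tilde{\bm\theta}$. Under \emph{ordinary TS}, every vehicle drives an independent Thompson route in $\cE$ at every step.

\subsection{Prior Distributions}

The upper bound holds under either of the following assumptions.

\begin{assumption}[Log-concave model]\label{asm:lc}
The prior has a log-concave density with respect to a possibly degenerate Gaussian law with covariance $\Sigma\preceq I$. An observation of $e$ is $\theta_e^*$ plus independent $\mathcal N(0,\sigma_e^2)$ noise, with known $0<\sigma_e\le1$.
\end{assumption}

This covers independent Gaussian priors with arbitrary means and variances at most one, which is the Gaussian model of \cite{akerblom} after a change of units. It also covers such priors conditioned on a convex set. For linear rewards, one example is the set of parameters for which no cycle gains energy.

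\begin{assumption}[Product model]\label{asm:prod}
The $\theta_e^*$ are independent, with arbitrary laws on $[-1,1]$. Given $\bm\theta^*$, all observations are independent. An observation of $e$ has a known law that depends only on $e$ and $\theta^*_e$, and it is $1$-sub-Gaussian with mean $\theta_e^*$.
\end{assumption}

Throughout, $c$ and $C$ are positive constants that depend only on $\gamma$ and $D$ and may change from line to line.

\section{Online Learning in Shrinking Corridors}

\subsection{Corridor Thompson Sampling}

Algorithm \ref{alg:corridor} runs in phases of doubling length. Each phase begins by sampling one route and permanently deleting the edges far from it. The radius in use at time $t$ is of order $(T/t)^2$. The algorithm needs the horizon, but not $\gamma$ or $D$.

\begin{algorithm}[h]
\caption{Corridor Thompson Sampling}\label{alg:corridor}
\begin{algorithmic}[1]
\State $J\gets\lfloor\log_2T\rfloor$, \quad $\cC_{-1}\gets\cB(u_0,m)$
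\For{$j\gets0,\dots,J$}
\State Draw a Thompson route $\bm b_j$ in $\cC_{j-1}$, and set $\ell_j\gets4^{J-j}$.
\State $\cC_j\gets\cC_{j-1}\cap\bigcup_{u}\cB(u,\ell_j)$, where $u$ ranges over the vertices of $\bm b_j$.
\For{$t\gets2^j,\dots,\min\{2^{j+1}-1,T\}$}
\State Each vehicle drives an independent Thompson route in $\cC_j$.
\State Update the posterior with all observations.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The corridor $\cC_j$ contains $\bm b_j$, so it always contains a route. It is computed by breadth-first search. If no cycle has positive sampled reward, as in acyclic graphs and in the rectified model, then $m$ rounds of Bellman--Ford find a Thompson route.

\subsection{Regret analysis}

Define
\[
\Psi_D(m,N):=\min\Big\{N^{\frac{2D-2}{2D-1}},\ m^{\frac{2D-3}{4}}\sqrt N\Big\}.
\]
The two terms are equal at $N=m^{D-1/2}$.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{asm:growth} and \ref{asm:lc}, for all $m,K,T\ge1$, Algorithm \ref{alg:corridor} satisfies
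\[
\BR(T)\le C\log(6N)\Big(mK+\min\big\{m\Psi_D(m,N),\ \sqrt{m|\cE|N}\big\}\Big).
\]
Under Assumptions \ref{asm:growth} and \ref{asm:prod}, the same bound holds with an extra factor $\sqrt{\log(6mN)}$.
\end{theorem}

The proof uses two lemmas and the following transport inequalities. In both, $\nu'\ll\nu$ is arbitrary, and the assertion is that some coupling of $X\sim\nu'$ and $Y\sim\nu$ satisfies the inequality.
\begin{itemize}
\item[(T1)] If $\nu$ has density $\exp(-U)$ on an affine subspace and $U(x)-\frac12\sum_ew_ex_e^2$ is convex, with all $w_e>0$ and the value $+\infty$ allowed, then $\E\sum_ew_e(X_e-Y_e)^2\le2\KL(\nu'\|\nu)$ \cite{talagrand,bobkov}.
\item[(T2)] If $\nu$ is a product measure, then $\E\sum_e\Pr\{X_e\ne Y_e\mid X\}^2\le2\KL(\nu'\|\nu)$ \cite{marton,samson}.
\end{itemize}

A history $H$ records the routes, observations and corridors so far. Let $N_H(e)$ be the number of observations of $e$ in $H$, and let
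\[
V_H(\bm a):=\sum_{e\in\bm a}\frac1{1+N_H(e)}\le m .
\]
Set $L:=\log(6N)$ and $\lambda:=\log(8\gamma m^DN^2)$. Let $\kappa:=1$ in the log-concave model and $\kappa:=16\lambda$ in the product model.

The first lemma bounds the cost of guessing a feature of the optimal route and committing to the guess.

\begin{lemma}[Commitment]\label{lem:commit}
Let $H$ be the history at the start of a time step. Let $\cC\subseteq\cB(u_0,m)$ be determined by $H$ and contain a route. Let $\psi$ be a function on routes with at most $\exp(\Lambda)$ values. If $\bm a^\circ:=\bm a_\cC(\bm\theta^*)$ and $\bm b$ is a Thompson route in $\cC$, then
\[
\E\Big[f_{\bm\theta^*}(\bm a^\circ)-\max_{\bm a\subseteq\cC:\ \psi(\bm a)=\psi(\bm b)}f_{\bm\theta^*}(\bm a)\Big]\le\sqrt{2\kappa\Lambda\,\E V_H(\bm a^\circ)}+\frac1N .
\]
\end{lemma}

\begin{proof}
Condition on $H$, and let $\nu$ be the posterior. For a value $y$, let $p_y$ be the posterior probability that $\psi(\bm a^\circ)=y$. When $p_y>0$, let $\nu_y$ be $\nu$ conditioned on this event, so that $\KL(\nu_y\|\nu)=\log(1/p_y)$. Let $F(\bm\theta)$ be the optimal value in $\cC$, and $F_y(\bm\theta)$ the optimal value among routes in $\cC$ with $\psi=y$.

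The label $\psi(\bm b)$ has law $(p_y)$ and is independent of $\bm\theta^*$. The conditional loss therefore equals $\sum_yp_y(\E_{\nu_y}F-\E_\nu F_y)$. For any coupling of $X\sim\nu_y$ and $Y\sim\nu$, the route $\bm a_\cC(X)$ has label $y$. Hence
\begin{equation}\label{eq:couple}
F(X)-F_y(Y)\le f_X(\bm a_\cC(X))-f_Y(\bm a_\cC(X))\le\sum_{e\in\bm a_\cC(X)}|X_e-Y_e| .
\end{equation}

\emph{Log-concave model.} The posterior satisfies the hypothesis of (T1) with $w_e=1+N_H(e)$. By Cauchy--Schwarz, the expectation of \eqref{eq:couple} is at most
\begin{equation}\label{eq:onelabel}
\sqrt{2\kappa\log(1/p_y)\,\E V_H(\bm a_\cC(X))}.
\end{equation}

\emph{Product model.} If $N_H(e)\ge1$, clip the empirical mean of $e$ to $[-1,1]$, and let $g_e$ be the projection onto the interval of radius $\sqrt{2\lambda/N_H(e)}$ around it. Otherwise let $g_e$ be the projection onto $[-1,1]$. The squared length of the interval is at most $\kappa/(1+N_H(e))$. The posterior is a product measure. By (T2) and Cauchy--Schwarz, \eqref{eq:onelabel} bounds
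\[
\E\sum_{e\in\bm a_\cC(X)}|g_e(X_e)-g_e(Y_e)|.
\]
After averaging over $y$, both $X$ and $Y$ have law $\nu$. Removing the projections thus adds at most $2\E_\nu\sum_{e\in\cC}|\theta_e-g_e(\theta_e)|$. Each summand is at most $2$. By a union bound over the number of observations, it is nonzero at $\bm\theta^*$ with unconditional probability at most $2N\exp(-\lambda)$. The expected addition is at most $8\gamma m^DN\exp(-\lambda)=1/N$.

In both models, average \eqref{eq:onelabel} over $y$, using Cauchy--Schwarz and $\sum_yp_y\log(1/p_y)\le\Lambda$. Then average over $H$, using Jensen's inequality.
\end{proof}

We next bound the size of the corridors. Write a route as $\langle u_0,u_1,\dots\rangle$, repeating the target after it is reached. For $q:=\lceil m/\ell\rceil$, its \emph{$\ell$-skeleton} is $(u_0,u_\ell,\dots,u_{(q-1)\ell})$. The balls of radius $\ell$ around the vertices of the route are covered by the $q$ balls of radius $2\ell$ around its skeleton. We use this when $\ell_j\le m$, and $|\cC_{-1}|\le\gamma m^D$ otherwise, to obtain
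\begin{equation}\label{eq:size}
|\cC_j|\le d_j:=\min\big\{|\cE|,\ 2^{D+1}\gamma\,m\min\{\ell_j,m\}^{D-1}\big\}.
\end{equation}
Let $\bm a_j^*:=\bm a_{\cC_j}(\bm\theta^*)$. The second lemma shows that this route becomes well observed. It rests on the fact that a Thompson route has the posterior law of the optimal route, as in \cite{russo14}.

\begin{lemma}\label{lem:variance}
If $H$ is the history after $b\ge0$ completed steps of phase $j$, then
\[
\E V_H(\bm a_j^*)\le\min\Big\{m,\ \frac{d_jL}{bK+1}\Big\}.
\]
\end{lemma}

\begin{proof}
List the $bK$ routes of these steps as $\bm a_1,\dots,\bm a_{bK}$, ordered by time step and then by vehicle. Let $\bm a_{bK+1}$ be one more Thompson route in $\cC_j$, drawn given $H$. Define $V_i$ like $V_H$, but counting only the visits made by $\bm a_1,\dots,\bm a_i$. Then $v_i:=\E V_i(\bm a_j^*)$ is nonincreasing in $i$, and $V_H\le V_{bK}$.

Condition on the history from which $\bm a_{i+1}$ is drawn and on the earlier routes of the same step. Those routes carry no further information about $\bm\theta^*$. So $\bm a_{i+1}$ and $\bm a_j^*$ have the same conditional law, while $V_i$ is fixed. This gives $v_i=\E V_i(\bm a_{i+1})$, and
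\[
(bK+1)v_{bK}\le\E\sum_{i=0}^{bK}V_i(\bm a_{i+1})\le d_j\Big(1+\frac12+\dots+\frac1{N+1}\Big)\le d_jL. \qedhere
\]
\end{proof}

We now combine the lemmas.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\Delta_j:=\E[f_{\bm\theta^*}(\bm a^*_{j-1})-f_{\bm\theta^*}(\bm a_j^*)]\ge0$, where $\bm a_{-1}^*=\bm a^*$. Let $R_j$ be the expected regret of phase $j$ relative to $\bm a_j^*$. Then
\[
\BR(T)\le\sum_{j=0}^J(R_j+N\Delta_j).
\]
Put $\tau_j:=K2^j$ and $M_j:=\min\{m\tau_j,\sqrt{md_j\tau_j}\}$. Note that $\tau_j\sqrt{\ell_j}\le N<2\tau_j\sqrt{\ell_j}$.

\emph{Regret inside a corridor.} Out-degrees are at most $\gamma$, so there are at most $(1+\gamma)^m$ routes. Apply Lemma \ref{lem:commit} to each trip, with $\psi$ the identity, and then Lemma \ref{lem:variance}:
\begin{equation}\label{eq:inside}
R_j\le1+CK\sum_{b=0}^{2^j-1}\sqrt{\kappa m\min\Big\{m,\frac{d_jL}{bK+1}\Big\}}\le C\sqrt\kappa\big(mK+\sqrt L\,M_j\big).
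\end{equation}

\emph{Cost of narrowing.} Let $\psi$ be the $\ell_j$-skeleton. Each skeleton vertex after the first has at most $1+\gamma\ell_j^D$ possible values given its predecessor. Since $\ell_j\le T^2$, we may take
\[
\Lambda=\frac m{\ell_j}\log(1+\gamma\ell_j^D)\le\frac{CmL}{\ell_j}.
\]
Every route in $\cC_{j-1}$ with the same skeleton as $\bm b_j$ lies in $\cC_j$. With $H$ the history before $\bm b_j$ is drawn, Lemma \ref{lem:commit} gives
\[
N\Delta_j\le1+C\tau_j\sqrt{\kappa mL\,\E V_H(\bm a_{j-1}^*)}.
\]
For $j=0$, this is at most $C\sqrt{\kappa L}\,mK$. For $j\ge1$, Lemma \ref{lem:variance} at the end of phase $j-1$ bounds it by $C\sqrt\kappa\,LM_{j-1}$. As $J+1\le CL$, we obtain
\[
\BR(T)\le C\sqrt\kappa\,L\Big(mK+\sum_jM_j\Big).
\]

\emph{Summation.} First, $\sum_jM_j\le\sum_j\sqrt{m|\cE|\tau_j}\le C\sqrt{m|\cE|N}$. Second, \eqref{eq:size} and $\tau_j\le N/\sqrt{\ell_j}$ give
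\[
M_j\le Cm\min\Big\{N\ell_j^{-1/2},\ \sqrt N\,\min\{\ell_j,m\}^{\frac{D-1}2}\ell_j^{-1/4}\Big\}.
\]
The $\ell_j$ are distinct powers of $4$, and $D>3/2$. The second expression in the minimum therefore decays geometrically on both sides of $\ell_j=m$, and it sums to at most $C\sqrt N\,m^{(2D-3)/4}$. Likewise, $\min\{N\ell_j^{-1/2},\sqrt N\ell_j^{(2D-3)/4}\}$ decays geometrically on both sides of $\ell_j=N^{2/(2D-1)}$, and it sums to at most $CN^{(2D-2)/(2D-1)}$. Thus $\sum_jM_j\le Cm\Psi_D(m,N)$.
\end{proof}

For comparison, apply the calculation in \eqref{eq:inside} to a single phase of $T$ steps in $\cB(u_0,m)$. It shows that ordinary TS has regret $\tilde{\mathcal O}(mK+m\min\{N,\sqrt{m^{D-1}N}\})$ under the same assumptions.

\section{Lower Bounds on Lattice Networks}\label{sec:lower}

In this section, $D\ge2$ is an integer, every $h_e$ is the identity, and the noise is standard Gaussian. The networks are subgraphs of the directed lattice $\vec{\mathbb Z}^D$, whose edges are $x\to x+\mathbf e_i$. They satisfy Assumption \ref{asm:growth} with $\gamma=D$. The following three theorems hold for all $K,T\ge1$ and all $m\ge m_0(D)$.

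\begin{theorem}\label{thm:lower}
There are a subgraph of $\vec{\mathbb Z}^D$ and an independent Gaussian prior with variances at most one such that every algorithm has
\[
\BR(T)\ge c\Big(mK+\frac{m\Psi_D(m,N)}{\log(6N)}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:ts}
There are a subgraph of $\vec{\mathbb Z}^D$ and an independent Gaussian prior with variances at most one such that ordinary TS has
\[
\BR(T)\ge c\,m\min\Big\{N,\ \sqrt{m^{D-1}N/\log m}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:dependent}
On the network of Theorem \ref{thm:ts}, there is a prior on $[-1,1]^\cE$ such that every algorithm has
\[
\BR(T)\ge\frac{c\,m}{\log^{3/2}m}\min\Big\{N,\ \sqrt{m^{D-1}N}\Big\}.
\]
\end{theorem}

Theorem \ref{thm:upper} applies to every product prior on $[-1,1]^\cE$. So Theorem \ref{thm:dependent} exhibits a fixed action set, with independent noise, on which every such product prior is polynomially easier than the worst prior.

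\subsection{Networks of Parallel Lanes}

Fix an integer $\ell\le\ell_{\max}:=\lfloor m/(2D+2)\rfloor$. Consider the points $u\in(2\mathbb Z_{\ge0})^D$ with coordinate sum $2\ell$. Their number $W$ satisfies $c\ell^{D-1}\le W\le C\ell^{D-1}$. The \emph{lane} starting at $u$ is the chain of $\ell$ unit squares
\[
u+k(\mathbf e_1+\mathbf e_2)+\{0,\mathbf e_1,\mathbf e_2,\mathbf e_1+\mathbf e_2\},\qquad0\le k<\ell .
\]
Along a lane, $x_3,\dots,x_D$ are constant and $x_1-x_2$ stays within $1$ of $u_1-u_2$. Two starting points that agree in coordinates $3,\dots,D$ have values of $u_1-u_2$ at least $4$ apart. Hence the lanes are vertex-disjoint.

Use directed lattice paths to join the origin to the start of each lane, and the end of each lane to $2\ell(1,\dots,1)+\ell(\mathbf e_1+\mathbf e_2)$. We call the result a \emph{block}. The coordinate sum increases along every edge. So each path through a block has $(2D+2)\ell$ edges and uses exactly one lane. The network consists of $\lfloor m/((2D+2)\ell)\rfloor\ge cm/\ell$ translated blocks in series.

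There are two ways around each square. In square $k$ of lane $i$, their first edges have parameters $\alpha_{ik}$ and $\beta_{ik}$. All other parameters are known to be zero. The best value in lane $i$ is
\[
Y_i:=\sum_k\max\{\alpha_{ik},\beta_{ik}\}.
\]

Regret is additive over blocks, and different blocks will have independent parameters. We therefore study one block and regard the rest as internal randomness of the algorithm. Number the trips $t=1,\dots,N$ by time step and then by vehicle, and let $i_t$ be the lane of trip $t$. The regret of that trip is the sum of two nonnegative terms: the \emph{lane regret} $\max_iY_i-Y_{i_t}$, and the \emph{local regret}, which is $Y_{i_t}$ minus the mean reward of the path driven.

Generate in advance independent noisy observations $Z_{i,1},Z_{i,2},\dots$, each covering all the $\alpha_{ik}$ and $\beta_{ik}$ of lane $i$. The $r$-th visit to the lane observes part of $Z_{i,r}$. In the analysis we may reveal all of it, immediately after the trip.

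Fix an integer $r_0\ge1$. A trip is \emph{early} if it is among the first $r_0$ visits to its lane. Let $O_t$ be the set of lanes visited at least $r_0$ times before trip $t$, and let $O_t^+:=O_t\cup\{i_t\}$. The choice to make an $r_0$-th visit precedes its observation. Hence:
\begin{equation}\label{eq:blind}
\text{the event $\{i\in O_t^+\}$ depends on lane $i$ only through $Z_{i,1},\dots,Z_{i,r_0-1}$.}
\end{equation}

\subsection{Gaussian Priors}

Let the $\alpha_{ik}$ and $\beta_{ik}$ be i.i.d.\ $\mathcal N(0,\varsigma^2)$ with $0<\varsigma\le1$. Let $I^*$ be the best lane, and set
\[
r_0:=1+\Big\lfloor\frac1{\varsigma^2\log W}\Big\rfloor,\qquad\eta:=\frac1{2000}.
\]
Choose $\ell_{\min}$, depending only on $D$, such that $\eta W\ge4$ and $(W+2/\eta)\exp(-\ell/18)\le1/4$ for all $\ell\ge\ell_{\min}$. We assume $\ell_{\min}\le\ell\le\ell_{\max}$.

The next three lemmas show that the best lane is hard to find, that it wins by a margin, and that trying a lane is expensive.

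\begin{lemma}\label{lem:needle}
If $\E|O_t^+|\le\eta W$, then $\Pr\{I^*\in O_t^+\}\le1/4$.
\end{lemma}

\begin{proof}
Choose $y$ with $\Pr\{Y_i>y\}=3/W$, so that $\Pr\{\max_iY_i\le y\}\le\mathrm e^{-3}$. Let $q_i:=\Pr\{Y_i>y\mid Z_{i,1},\dots,Z_{i,r_0-1}\}$. By \eqref{eq:blind} and Cauchy--Schwarz,
\[
\Pr\{I^*\in O_t^+\}\le\mathrm e^{-3}+\E\sum_{i\in O_t^+}q_i\le\mathrm e^{-3}+\sqrt{\eta W\cdot W\,\E q_1^2}.
\]
The parameters of lane $1$, divided by $\varsigma$, can be written as $\rho G+\sqrt{1-\rho^2}\,G'$. Here $G$ is a standard Gaussian vector determined by the conditioning data, $G'$ is a standard Gaussian vector independent of those data, and $\rho^2\le(r_0-1)\varsigma^2\le1/\log W$. Nelson's hypercontractive inequality \cite{nelson} states that $\|\E[g(\rho G+\sqrt{1-\rho^2}\,G')\mid G]\|_2\le\|g(G)\|_{1+\rho^2}$. Applied to the indicator of $\{Y_1>y\}$, it gives
\[
\E q_1^2\le(3/W)^{2/(1+\rho^2)}\le(3/W)^2W^{2\rho^2}\le(3\mathrm e/W)^2 .
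\]
Finally, $\mathrm e^{-3}+3\mathrm e\sqrt\eta<1/4$.
\end{proof}

\begin{lemma}\label{lem:gap}
With probability at least $1/2$, the best lane exceeds every other lane by at least $\varsigma\sqrt{\ell/(32\log W)}$.
\end{lemma}

\begin{proof}
Write $Y_i=\varsigma\sqrt{\ell/2}\,G_i+\frac12\sum_k|\alpha_{ik}-\beta_{ik}|$. The $G_i$ are i.i.d.\ standard Gaussian and independent of all the differences $\alpha_{ik}-\beta_{ik}$. Shifting $G_i$ by $x>0$ gives
\[
\Pr\big\{\text{lane $i$ wins by at least }x\varsigma\sqrt{\ell/2}\big\}=\E\big[\mathbf 1\{I^*=i\}\exp(-xG_i-x^2/2)\big].
\]
Sum over $i$, and use Jensen's inequality with $\E G_{I^*}\le\E\max_iG_i\le\sqrt{2\log W}$. The total is at least $\exp(-x\sqrt{2\log W}-x^2/2)$. This exceeds $1/2$ for $x=1/(4\sqrt{\log W})$.
\end{proof}

\begin{lemma}\label{lem:local}
If $Q$ is the number of early trips, the expected total local regret is at least
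\[
\frac{\ell\varsigma}{25}\big(\E Q-r_0W\exp(-\ell/18)\big).
\]
\end{lemma}

\begin{proof}
Consider a visit to lane $i$ after $r<r_0$ earlier visits. Given $Z_{i,1},\dots,Z_{i,r}$, the difference $\alpha_{ik}-\beta_{ik}$ has law $\mathcal N(\mu_k,s^2)$. Since $r\varsigma^2\le1$, we have $s\ge\varsigma$. Moreover, the $\mu_k$ are i.i.d.\ centered Gaussian with variance at most $\varsigma^2$. Whichever path is chosen, the conditional expected local regret is at least
\[
\Gamma_{i,r}:=\frac12\sum_k\big(\E_Z|\mu_k+sZ|-|\mu_k|\big)=\sum_k\E_Z(sZ-|\mu_k|)^+,
\]
where $Z$ is standard Gaussian. With probability at least $2/3$ we have $|\mu_k|\le\varsigma$, and then the $k$-th term is at least $\varsigma\,\E(Z-1)^+>0.08\,\varsigma$. By Hoeffding's inequality, $\Gamma_{i,r}\ge\ell\varsigma/25$ except with probability $\exp(-\ell/18)$. There are $r_0W$ pairs $(i,r)$, and each corresponds to at most one early trip.
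\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $O$ be the set of lanes visited at least $r_0$ times by the end. Suppose that $\E|O|\ge\eta W/2$. Since $Q\ge r_0|O|$, Lemma \ref{lem:local} gives regret at least $c\ell\varsigma r_0W\ge c\ell W/(\varsigma\log W)$ in the block.

Otherwise, $\E|O_t^+|\le\eta W$ for every $t$. By Lemmas \ref{lem:needle} and \ref{lem:gap}, each trip then has lane regret at least $\varsigma\sqrt{\ell/(32\log W)}$ with probability at least $1/4$. Summing over the blocks, in either case,
\[
\BR(T)\ge\frac{cm}{\log W}\min\Big\{\frac{\ell^{D-1}}\varsigma,\ \frac{N\varsigma}{\sqrt\ell}\Big\}.
\]
If $N\le\ell_{\max}^{D-1/2}$, take $\varsigma=1$ and $\ell=\max\{\ell_{\min},\lceil N^{2/(2D-1)}\rceil\}$. Otherwise take $\ell=\ell_{\max}$ and $\varsigma^2=\ell^{D-1/2}/N$. In both cases the minimum is at least $c\Psi_D(m,N)$, and $\log W\le C\log(6N)$.

For the remaining term, take $\varsigma=1$. The $K$ routes of the first step have expected reward zero, while the optimal route has expected reward at least $cm$. The regret is thus at least $cmK$. Use whichever of the two instances gives the larger bound.
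\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ts}]
Take $\ell=\ell_{\max}$ and $\varsigma^2=\min\{1,\eta W/(2N\log W)\}$. Then $N/r_0\le\eta W/2$ and $r_0\le1+2N/(\eta W)$. In particular, $|O_t^+|\le N/r_0+1\le\eta W$.

Condition on the actual history of TS at the start of the time step of trip $t$, and on the earlier routes of that step. Then $O_t$ is fixed, and $i_t$ has the same law as $I^*$. By Lemma \ref{lem:needle},
\[
\Pr\{i_t\in O_t\}=\Pr\{I^*\in O_t\}\le1/4 .
\]
Hence $\E Q\ge3N/4$. The choice of $\ell_{\min}$ gives $r_0W\exp(-\ell/18)\le N/4$. By Lemma \ref{lem:local}, the regret is at least $\ell\varsigma N/50$, which is the claimed bound.
\end{proof}

\subsection{Dependent Priors}

Under a Gaussian prior, lanes differ in value by only about $\varsigma\sqrt\ell$. A dependent prior can hide a lane whose advantage is nearly linear in $\ell$.

\begin{proof}[Proof of Theorem \ref{thm:dependent}]
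Take $\ell=\ell_{\max}$, so that there is one block. Set $r_0:=\lceil8N/W\rceil$ and $s:=r_0^{-1/2}$. Let $p$ be the least even integer with $p\ge4$ and $2^p\ge4\ell$. For independent uniform signs $\xi_1,\dots,\xi_p$, put
\[
X:=\frac sp\sum_i\xi_i\in[-s,s],\qquad\chi:=\prod_i\xi_i .
\]
Consider the two laws of $X$ given $\chi=1$ and given $\chi=-1$. Both have mean zero. The second difference of the absolute value on the integers is twice a point mass, so
\[
\Big|\E\Big[\chi\Big|\sum_i\xi_i\Big|\Big]\Big|=2^{-(p-2)}\binom{p-2}{p/2-1}\ge\frac1{\sqrt{2p}} .
\]
We can therefore name the two laws $P_1$ and $P_0$ so that $\E_{P_1}X^+-\E_{P_0}X^+\ge s/(2p^{3/2})$.

These laws are hard to distinguish from $r_0$ observations. The sample mean is sufficient, and its noise has the $\mathcal N(0,s^2)$ density $\phi_s$. Averaging over each sign takes one central difference. The total variation distance between the two laws of the sample mean is thus
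\[
\big\|\E[\chi\,\phi_s(\cdot-X)]\big\|_1\le(s/p)^p\|\phi_s^{(p)}\|_1\le p^{-p}\sqrt{p!}\le2^{-p}.
\]
Here we used that the $p$-th Hermite polynomial has second moment $p!$.

To define the prior, choose a lane $I$ uniformly and set every $\beta_{ik}=0$. Draw the $\alpha_{ik}$ independently, from $P_1$ in lane $I$ and from $P_0$ elsewhere. Compare this with the model in which every lane uses $P_0$. By \eqref{eq:blind} and $|O_t^+|\le N/r_0+1$,
\[
\Pr\{i_t=I\}\le\frac{N/r_0+1}W+\ell2^{-p}\le\frac12 .
\]
Given $I$, each $Y_i$ is a sum of $\ell$ independent variables in $[0,s]$. Hoeffding's lemma gives $\E\max_i|Y_i-\E[Y_i\mid I]|\le s\sqrt{\ell\log(2W)/2}$. For large $m$, the expected regret of every trip is therefore at least
\[
\E[Y_I-Y_{i_t}]\ge\frac{\ell s}{4p^{3/2}}-s\sqrt{2\ell\log(2W)}\ge\frac{\ell s}{8p^{3/2}}.
\]
The claim follows from $s\ge c\min\{1,\sqrt{W/N}\}$ and $p\le C\log m$.
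\end{proof}

\section{Thompson Sampling on the Square Grid}\label{sec:grid}

We now consider the full grid $\{0,\dots,n\}^2$, with edges directed right and up, and trips from $(0,0)$ to $(n,n)$. Thus $m=2n$. The parameters and the noise are i.i.d.\ standard Gaussian, and every $h_e$ is the identity. Let $F:=f_{\bm\theta^*}(\bm a^*)$. Optimizing separately in the $n$ diagonal squares gives $\E F\ge\sqrt{2/\pi}\,n$. A route chosen without any data has expected regret exactly $\E F$ per trip.

\begin{theorem}\label{thm:grid}
Fix $\epsilon>0$. As $n\to\infty$, uniformly over $N=KT\le n^{1/7-\epsilon}$, ordinary TS on this grid satisfies
\[
\BR(T)\ge(1-o(1))\,N\,\E F .
\]
\end{theorem}

With one vehicle on the same instance, Algorithm \ref{alg:corridor} has regret at most $CnT^{2/3}\log(6T)$ for all $n$ and $T$. The explanation is that TS aims at the optimal route, and no algorithm can find much of that route so early.

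\begin{proposition}\label{prop:overlap}
Let $\cS$ be the set of edges visited by any algorithm in $N\le n^{1/7}$ trips. For large $n$,
\[
\E|\bm a^*\cap\cS|\le Cn\,(N^7/n)^{1/10}\log n .
\]
\end{proposition}

\begin{proof}
Let $\omega$ collect the noise and the internal randomness. Given $\omega$, the algorithm is a decision tree that reads $\theta_e^*$ when it first visits $e$. Each newly read parameter is standard Gaussian given the past, and at most $2nN$ are read. Hence $M:=\sum_{e\in\cS}\theta_e^*$ has mean zero and is sub-Gaussian with variance proxy $2nN$. The event $\{e\in\cS\}$ does not depend on $\theta_e^*$, and $\partial F/\partial\theta^*_e=\mathbf 1\{e\in\bm a^*\}$ almost surely. Gaussian integration by parts gives
\[
\E|\bm a^*\cap\cS|=\E[MF].
\]

\emph{Step 1: a random translation.} Let $r:=\lceil n^{2/5}N^{1/5}\rceil\le n/2$. Put i.i.d.\ parameters on the larger grid $\{-r,\dots,n+r\}^2$, and let $F^+$ be its optimal corner-to-corner value. Choose $z$ uniformly from $\{0,\dots,r-1\}$. Run the algorithm on the original grid translated by $(z,-z)$. From now on $\cS$, $M$ and $F$ refer to this translate, which does not change $\E[MF]$.

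The translations preserve $x_1+x_2$, and each trip uses at most one edge leaving each level of $x_1+x_2$. So every fixed edge lies in $\cS$ with probability at most $\delta:=N/r\le1$.

Join the two corners of the translate to those of the larger grid by fixed directed paths, with total parameter $R$. These paths lie outside the translate, so $\E[MR]=0$. With $\Delta:=F^+-F-R\ge0$, we have
\begin{equation}\label{eq:split}
\E|\bm a^*\cap\cS|\le\E[MF^+]+\E[|M|\Delta].
\end{equation}

\emph{Step 2: the first term.} Write $F^+-\E F^+=\sum_{k\ge1}g_k$, where $g_k$ is the Hermite component of degree $k$. Then
\[
\sum_kk\|g_k\|_2^2=\E|\nabla F^+|^2=2(n+2r)\le4n .
\]
Let $\mathcal F$ be generated by $z$, $\omega$, $\cS$ and the parameters on $\cS$. Given $\mathcal F$, the other parameters are i.i.d.\ standard Gaussian.

We follow the argument of \cite{schramm}. Expand $g_k=\sum_{|\alpha|=k}\hat g_\alpha H_\alpha$ in orthonormal Hermite polynomials. After the parameters on $\cS$ are fixed, the terms whose support meets $\cS$ have degree less than $k$, and the other terms are unchanged. So $\mathrm{Var}(g_k\mid\mathcal F)$ is at least the sum of $\hat g_\alpha^2$ over those $\alpha$ whose support avoids $\cS$. Consequently,
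\[
\|\E[g_k\mid\mathcal F]\|_2^2\le\sum_{|\alpha|=k}\hat g_\alpha^2\Pr\{\mathrm{supp}(\alpha)\cap\cS\ne\emptyset\}\le k\delta\|g_k\|_2^2 .
\]
Split the expansion at $k_0:=\lfloor\delta^{-1/2}\rfloor$. Use Cauchy--Schwarz for $k\le k_0$ and orthogonality for $k>k_0$:
\[
\|\E[F^+-\E F^+\mid\mathcal F]\|_2\le\sqrt{4n\delta k_0}+\sqrt{4n/(k_0+1)}\le4\sqrt n\,\delta^{1/4}.
\]
Since $M$ is centered and $\mathcal F$-measurable, $\E[MF^+]\le6nN^{3/4}r^{-1/4}$.

\emph{Step 3: the second term.} Let $A(p,q)$ be the expected optimal value on a grid with $p$ horizontal and $q$ vertical steps, where $n\le p,q\le2n$. In a $(p+1)\times q$ grid, choose $i\in\{0,\dots,p\}$ uniformly. Delete the vertical edges of column $i+1$ and contract the horizontal edges between columns $i$ and $i+1$. The result is an i.i.d.\ $p\times q$ grid.

The optimal route maps to a route of the smaller grid. It loses one horizontal edge, and its vertical edges in column $i+1$ are replaced by those in column $i$. On average over $i$, at most $q/(p+1)\le2$ edges are replaced. Hence
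\[
A(p+1,q)-A(p,q)\le5\,\E\max_e|\theta^*_e|\le C\sqrt{\log n}.
\]
The same holds in the other coordinate. Thus $\E\Delta=A(n+2r,n+2r)-A(n,n)\le Cr\sqrt{\log n}$.

Let $x:=8\sqrt{nN\log n}$, so that $\Pr\{|M|>x\}\le2n^{-16}$. We also have $\Delta\le8n\max_e|\theta_e^*|$. By H\"older's inequality,
\[
\E[|M|\Delta]\le x\,\E\Delta+\|M\|_4\|\Delta\|_4\Pr\{|M|>x\}^{1/2}\le Cr\sqrt{nN}\log n .
\]
Substituting both bounds and the value of $r$ into \eqref{eq:split} proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grid}]
Let $\bm a$ be a route driven by TS, drawn given the history $H$. Put $\mu_e:=\E[\theta_e^*\mid H]$, which is zero for edges not yet visited. Given $H$, the route $\bm a$ is independent of $\bm\theta^*$ and has the law of $\bm a^*$. For $x:=4\sqrt{\log n}$, it follows that
\[
\E f_{\bm\theta^*}(\bm a)=\E\sum_{e\in\bm a^*}\mu_e\le x\,\E|\bm a^*\cap\cS|+\sum_e\E(\mu_e-x)^+ .
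\]
By Jensen's inequality, the last sum is at most $|\cE|\,\E(Z-x)^+\le C$ for a standard Gaussian $Z$. Proposition \ref{prop:overlap} now gives
\[
\E f_{\bm\theta^*}(\bm a)\le Cn^{1-7\epsilon/10}\log^{3/2}n+C=o(n).
\]
Since $\E F\ge\sqrt{2/\pi}\,n$, summing over the trips completes the proof.
\end{proof}

\section{Conclusion}

We determined the worst-case Bayesian regret of navigation under Gaussian priors in networks of integer growth dimension $D\ge2$, up to logarithmic factors. On two-dimensional street grids, the regret per edge of the trip is $\tilde{\mathcal O}(T^{2/3})$, however large the map is. Narrowing a sampled corridor attains the optimal rate, while ordinary TS misses it by a polynomial factor. The gain depends on the prior being log-concave or independent, and it disappears for arbitrary priors.

Our optimality statements concern the worst case over a class of networks and priors. We do not determine the optimal exponent on the homogeneous grid of Section \ref{sec:grid}, and we do not claim that the exponent $1/7$ is sharp. The upper bound assumes a correct prior and Lipschitz rewards, so it does not cover the log-Gaussian model of \cite{akerblom}. We have not evaluated the algorithm on real city networks.

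\appendix
\section{Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$m$ & Maximum number of edges in a route\\
$K$, $T$, $N$ & Numbers of vehicles, time steps and trips\\
$\cB(u,r)$ & Edges within $r$ hops of $u$\\
$\gamma$, $D$ & Growth constant and growth dimension\\
$\bm a_\cC(\bm\theta)$ & Best route in $\cC$ under parameters $\bm\theta$\\
$\cC_j$, $\ell_j$, $d_j$ & Corridor of phase $j$, its radius, and a bound on its size\\
$V_H(\bm a)$ & Uncertainty of route $\bm a$ given history $H$\\
$\Psi_D(m,N)$ & Regret rate per edge of the trip\\
$W$, $Y_i$ & Number of lanes in a block, and best value in lane $i$\\
$\cS$ & Set of visited edges\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
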